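# A Quarter-Power Law for Bounds in Network Revenue Management with Limited Shared Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

The network revenue management dynamic program is too large to solve, so controls are derived from upper bounds on its value. Talluri (2009) asked for a computable bound tighter than the piecewise-linear one. We study how tight a computable bound can be. Requests are independent and time-varying, with at most one per period and a request probability of at most $1/2$. Fares lie in $[0,1]$, a product uses at most $L$ resources, and a resource expects at most $k$ requests. The answer depends on the *shared demand* $\Delta$: the largest probability that a resource is requested together with any one other resource, summed over the periods. The deterministic, hindsight, affine, Lagrangian and piecewise-linear bounds can all be off by order $\sqrt k$ per resource, even when $\Delta=1$. For $1\le\Delta\le\sqrt k$ we compute, in randomized polynomial time, a bound and a policy that differ by $O(L^2k^{1/4}\Delta^{1/2}\log^{3/2}(kL))$ per resource. The method iterates single-resource dynamic programs whose multipliers depend on the resource's own demand history. For $\Delta$ above an absolute constant, no such multipliers improve this worst-case rate by more than the logarithmic factor, even when $L=2$. For $L=3$ and $\Delta=k^a$ with $0<a<1/2$, improving it by a factor $k^{\epsilon}$, by any method, is PSPACE-hard.

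**Key words.** revenue management, bid prices, Lagrangian relaxation, decomposition, hardness of approximation.

## 1 Introduction

In network revenue management a firm sells products, such as itineraries or hotel stays, that each use several perishable resources. Requests arrive at random and must be answered at once. The optimal control solves a dynamic program whose state is the vector of remaining capacities. In practice one solves a relaxation, which gives an upper bound on revenue and prices for the resources. Chapter 3 of Talluri and van Ryzin [20] gives the background.

Talluri [18] strengthened the bounds of Adelman [1] and Topaloglu [21] by letting Lagrange multipliers depend on the state of a resource or on the sample path. He observed that tighter bounds seem to give better controls, and asked for a computable bound tighter than his piecewise-linear bound $sAR$. He also located the obstacle. With state-dependent multipliers the relaxation contains a term $[f_j-\sum_{i\in j}\lambda_i]^+$ that does not separate by resource. He replaced it by a separable upper estimate. By the later work of Kunnumkal and Talluri [12], no separable approximation improves on the Lagrangian bound.

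If a resource expects $k$ requests, the deterministic linear program has an error of order $\sqrt k$ [7, 20]. Bounded loss is possible on a fixed network when arrivals are stationary or similarly regular [9, 5, 22]. Those results do not cover arbitrary time-varying demand, where even the hindsight bound is off by order $\sqrt k$. Cetin, Chen and Goldberg [6] allow general demand and reach an error of $\epsilon$ per period, in time exponential in a power of $1/\epsilon$. That time is not polynomial at the accuracy considered here.

In this paper we keep the non-separable term. The multiplier of each resource depends on the demand history of that resource alone, and we call the resulting bound $LM$ (local multipliers). It is never weaker than $sAR$. For products of bounded size and shared demand $1\le\Delta\le\sqrt k$, we prove the following.

- A polynomial number of single-resource dynamic programs yields local multipliers and a policy. The bound and the policy's revenue differ by $k^{1/4}\Delta^{1/2}$ per resource, up to a logarithmic factor (Theorem 1). No stationarity or non-degeneracy is assumed, and the constant does not depend on the size of the network.
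- When $\Delta$ exceeds an absolute constant, the best local multipliers can have an error of this order (Theorem 2).
- Let $\Delta=k^a$ with $0<a<1/2$, and allow three resources per product. Then no polynomial-time bound or policy has a smaller worst-case exponent than $1/4+a/2$, unless PSPACE = BPP (Theorem 3).

In this range, therefore, decomposition by resource attains the best exponent available to any efficient method.

Several ingredients have earlier sources. Martingale multipliers come from stochastic programming duality [15], and Akan and Ata [3] developed them as bid prices. Decomposition with displacement-adjusted fares is standard [20, 24]; our displacement costs are random. Treating resources as independent is the idea of the reduced-load approximation for loss networks [10]. The result closest in spirit is that of Jackson and Lacker [8], who show that distributed controls are nearly optimal in convex control problems with independent noises and small cross-derivatives. Here the objective has kinks and the resources share arrivals. Propositions 5 and 8 deal with these two difficulties. Papadimitriou et al. [14] proved PSPACE-hardness of approximation for a related online matching problem.

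## 2 The optimal dynamic program

### 2.1 Notation

There are $m$ resources, $n$ products and $\tau$ periods, indexed by $i$, $j$ and $t$. Resource $i$ has integer capacity $r_i$, which we may take to be at most $\tau$. Product $j$ is a nonempty set of at most $L$ resources and has fare $f_j\in[0,1]$. Errors are thus measured in units of the highest fare.

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We write $\|Z\|_q=(E|Z|^q)^{1/q}$. An algorithm is polynomial if its number of arithmetic operations and random draws is polynomial in $m,n,\tau$ and $k$. The standard probabilistic and entropy inequalities that we use are in [4].

### 2.2 Demand model

The request in period $t$ is $J_t$, and $J_t=0$ means that there is none. The $J_t$ are independent, and $P(J_t=j)=p_{j,t}$. As in [18], periods are short; we need only $\sum_{j\ge1}p_{j,t}\le1/2$. The *view* of resource $i$ is the sample path with every request that does not use $i$ replaced by $0$. Put
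$$\delta_{i,t}=\max_{i'\ne i}\sum_{j\ni i,i'}p_{j,t}.$$
For an integer $k\ge2$, a $(k,\Delta,L)$-*instance* is one in which every resource $i$ satisfies
$$\sum_t\sum_{j\ni i}p_{j,t}\le k,\qquad \sum_t\delta_{i,t}\le\Delta .$$
If all products follow the same booking curve, $\Delta$ can be taken to be the largest expected number of requests common to two resources. At a hub where each leg's connecting demand is spread evenly over $d$ connections in every period, one can take $\Delta=k/d$.

### 2.3 Controls

A *rule* is a sequence $u_t\in[0,1]$, where $u_t$ depends on $J_1,\dots,J_t$ and on randomness independent of demand. Its revenue and its usage of resource $i$ are
$$\mathrm{Rev}(u)=E\sum_tf_{J_t}u_t,\qquad S_i(u)=\sum_{t:\,i\in J_t}u_t,$$
with $f_0=0$. A *policy* is a 0-1 rule that always satisfies $S_i(u)\le r_i$ for all $i$. The value $V^*$ of the dynamic program is the largest revenue of a policy.

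## 3 Earlier bounds

The bound $DLP$ solves the allocation problem with demand replaced by its mean. The hindsight bounds $PHLP$ and $PHIP$ are the expected values of the linear and integer allocation problems when the sample path is known [19, 18]. They satisfy $V^*\le PHIP\le PHLP\le DLP$.

A *proration* splits each fare as $f_j=\sum_{i\in j}f_{i,j,t}$. Let $\vartheta_i$ be the optimal revenue of resource $i$ alone at the fares $f_{i,j,t}$. By Propositions 3 and 4 of [18], the Lagrangian bound of [21] is
$$LR=\min_{\text{prorations}}\sum_i\vartheta_i .$$

The affine bound $AR$ of [1] and the strengthened bounds of [18] satisfy $sAR\le AR\le DLP$, $sAR\le LR$ and $sLR\le LR$. Kunnumkal and Talluri [12] show that the best solution of the Bellman inequalities that is separable by resource has value $LR$ (see also [23]). Both $sAR$ and $sLR$ arise from such solutions, so
$$sAR=sLR=LR.$$

The bound $sPHLP$ of [18] combines sample-path multipliers with constraints that tie a decision to the state of one resource. We use multipliers of this kind but omit the constraints, since an optimal network policy need not satisfy them.

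## 4 The $LM$ bound

### 4.1 Local multipliers

Let $\Lambda_i\ge0$ be a function of the sample path, used as the multiplier of the constraint $S_i\le r_i$. The price that resource $i$ quotes to a request for $j$ in period $t$ is
$$\lambda_{i,j,t}=E[\Lambda_i\mid J_1,\dots,J_{t-1},\,J_t=j].$$
Pairs with $p_{j,t}=0$ are ignored. If the variables $h_{j,t}$ are determined before period $t$, conditioning gives
$$E\Big[\Lambda_i\sum_{t:\,i\in J_t}h_{J_t,t}\Big]=\sum_t\sum_{j\ni i}p_{j,t}E[\lambda_{i,j,t}h_{j,t}].\tag{1}$$
Define
$$B(\Lambda)=\sum_ir_iE\Lambda_i+\sum_{t,j}p_{j,t}\,E\Big[f_j-\sum_{i\in j}\lambda_{i,j,t}\Big]^+ .$$
We call $\Lambda$ *local* if each $\Lambda_i$ depends only on the view of $i$. By independence, the same is then true of $\lambda_{i,j,t}$. Let $LM$ be the infimum of $B(\Lambda)$ over local $\Lambda$.

**Proposition 1** *$V^*\le B(\Lambda)$ for every $\Lambda\ge0$.*

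*Proof.* Let $z_t=f_{J_t}-\sum_{i\in J_t}\lambda_{i,J_t,t}$. By (1), every rule satisfies
$$B(\Lambda)-\mathrm{Rev}(u)=\sum_iE[\Lambda_i(r_i-S_i(u))]+E\sum_t\big([z_t]^+-z_tu_t\big).\tag{2}$$
For a policy, all terms on the right are nonnegative. *Q.E.D.*

### 4.2 $LM$ vs. $LR$

**Proposition 2** *$LM\le LR$ on every instance.*

*Proof.* Fix a proration. Maximize the revenue of resource $i$ over fractional rules that depend on its view and satisfy $S_i\le r_i$ on every path. This is a finite linear program, and its dual is
$$\min_{\Lambda_i\ge 0\text{ local}}\ r_iE\Lambda_i+\sum_t\sum_{j\ni i}p_{j,t}E[f_{i,j,t}-\lambda_{i,j,t}]^+ .$$
Its value is at most $\vartheta_i$. To see this, add one uniform variable on $[0,1)$ to the cumulative usage, and accept whenever the integer part increases. This accepts with probability $u_t$ and sells at most $r_i$ units.

Now sum over $i$ and use $[f_j-\sum_i\lambda_{i,j,t}]^+\le\sum_i[f_{i,j,t}-\lambda_{i,j,t}]^+$. *Q.E.D.*

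## 5 Computing the multipliers

We smooth the acceptance decision. Let
$$\phi(z)=\min\{1,[kz]^+\},\qquad \psi(z)=\int_{-\infty}^z\phi .$$
The function $\psi$ is convex and 1-Lipschitz. Also $0\le\psi(z)\le[z]^+\le z\phi(z)+1/k$.

### 5.1 The resource-level problem

In Sections 5.1 and 5.2 we fix a resource and drop the index $i$. Sums run over the products that use it, $J_t$ denotes its view, and quantities indexed by $j=0$ are zero.

For each $j$ and $t$ we are given the distribution of a random *displacement cost* $\Gamma_{j,t}\ge0$. Put
$$\Psi_{j,t}(\lambda)=E\psi(f_j-\Gamma_{j,t}-\lambda),\qquad Y_{j,t}(\lambda)=-\Psi_{j,t}'(\lambda)=E\phi(f_j-\Gamma_{j,t}-\lambda).$$
The function $Y_{j,t}$ is nonincreasing and $k$-Lipschitz, and $Y_{j,t}(1)=0$. The resource minimizes, over local $\Lambda\ge0$,
$$g(\Lambda)=E[r\Lambda+\Lambda^2/2]+\sum_{t,j}p_{j,t}E\Psi_{j,t}(\lambda_{j,t}).$$

A dynamic program with a real state $x$ solves this problem. Start from $b_{\tau+1}(x)=\min\{1,[-x]^+\}$ and define
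$$\begin{aligned}
\beta_{j,t}(x)&=\text{the solution }\lambda\in[0,1]\text{ of }\ \lambda=b_{t+1}(x-Y_{j,t}(\lambda)),\\
y_{j,t}(x)&=Y_{j,t}(\beta_{j,t}(x)),\\
b_t(x)&=\sum_jp_{j,t}\beta_{j,t}(x)+\Big(1-\sum_jp_{j,t}\Big)b_{t+1}(x).
\end{aligned}\tag{3}$$
The *virtual inventory* is given by $X_1=r$ and $X_{t+1}=X_t-y_{J_t,t}(X_t)$. Set $\Lambda=b_{\tau+1}(X_{\tau+1})$.

**Proposition 3**

*(a) The functions $b_t$ and $\beta_{j,t}$ are nonincreasing and 1-Lipschitz. The functions $y_{j,t}(x)$ and $x-y_{j,t}(x)$ are nondecreasing.*

*(b) We have $X_{\tau+1}\ge-1$, $\Lambda=[-X_{\tau+1}]^+$ and $\lambda_{j,t}=\beta_{j,t}(X_t)$.*

*(c) Every local $\Lambda'\ge0$ satisfies $g(\Lambda')\ge g(\Lambda)+\frac12\|\Lambda'-\Lambda\|_2^2$.*

*Proof.* (a) Use backward induction. The right side of the equation for $\lambda$ is continuous, lies in $[0,1]$, and is nonincreasing in both $\lambda$ and $x$. So $\beta$ is well defined and nonincreasing, and $y$ is nondecreasing.

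Suppose $x<x'$ but $x-y(x)>x'-y(x')$. Applying $b_{t+1}$ gives $\beta(x)\le\beta(x')$. Then $\beta(x)=\beta(x')$ and $y(x)=y(x')$, a contradiction. Thus $x-y(x)$ is nondecreasing and 1-Lipschitz. The claims for $\beta(x)=b_{t+1}(x-y(x))$ and for $b_t$ follow.

(b) By induction, $b_t(x)=1$ for $x\le-1$. If $y(x)>0$, then $\beta(x)<1$ and so $x-y(x)>-1$. This gives the first two claims. By (3), $b_t(X_t)$ is a martingale, which gives the third.

(c) Convexity of $\Psi_{j,t}$ and (1) give
$$g(\Lambda')-g(\Lambda)\ge E[(X_{\tau+1}+\Lambda)(\Lambda'-\Lambda)]+\tfrac12\|\Lambda'-\Lambda\|_2^2 .$$
The factor $X_{\tau+1}+\Lambda=[X_{\tau+1}]^+$ is nonnegative, and it vanishes when $\Lambda>0$. *Q.E.D.*

### 5.2 Some properties of the resource-level control

We show that a resource's state affects only about $\sqrt k$ of its $k$ decisions, whatever the demand pattern. This is the source of the exponent $1/4$. We first need a moment bound.

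**Proposition 4** *Let $x_1$ be constant and $x_{t+1}=x_t-h_{J_t,t}(x_t)$, where each $h_{j,t}$ is nondecreasing with values in $[0,1]$. Suppose $\sum_{t,j}p_{j,t}\sup h_{j,t}\le v$ and $v\ge1$. Then $\|x_t-Ex_t\|_q\le4q\sqrt v$ for all $t$ and all integers $q\ge2$.*

*Proof.* Let $x'$ be an independent copy, and put $d_t=(x_t-x'_t)/\sqrt v$ and $\eta=d_{t+1}-d_t$. Since $|\eta|\le1$,
$$\cosh(d_t+\eta)\le(1+\eta^2)\cosh d_t+\eta\sinh d_t .$$
Given the past, the last term has nonpositive mean, because the $h_{j,t}$ are nondecreasing. The conditional mean of $\eta^2$ is at most $(2/v)\sum_jp_{j,t}\sup h_{j,t}$. Hence $E\cosh d_t\le e^2$.

By Jensen's inequality the same bound holds for $Z=(x_t-Ex_t)/\sqrt v$. Thus $E|Z|^q\le2e^2q!\le(4q)^q$. *Q.E.D.*

**Proposition 5** *Let $\bar y_{j,t}=Ey_{j,t}(X_t)$. For any displacement costs,*
$$\sum_{t,j}p_{j,t}\,E|y_{j,t}(X_t)-\bar y_{j,t}|\le C\sqrt k\,\log^2k .$$

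The idea is that if later decisions fluctuate enough, they can absorb any early deviation in inventory. Early prices are then almost deterministic.

*Proof.* Put $z_{j,t}=y_{j,t}(X_t)-\bar y_{j,t}$ and $\alpha_{j,t}=E[z_{j,t}]^+=\frac12E|z_{j,t}|$. We begin with two inequalities for a single pair $(j,t)$, whose indices we omit.

Since $z=Y(\lambda)-\bar y$ is a nonincreasing $k$-Lipschitz function of $\lambda$, comparison with an independent copy gives
$$-E[\lambda z]\ge E[z^2]/k.\tag{4}$$
Next, every random variable $\zeta$ of mean zero satisfies
$$E[\lambda(\alpha\zeta-z)]\ge-E[|\zeta|-1]^+.\tag{5}$$
To prove (5), choose $\mu\in[0,1]$ with $Y(\mu)=\bar y$. By Chebyshev's association inequality,
$$-E[\lambda z]=E\big([\mu-\lambda]^+[z]^+\big)+E\big([\lambda-\mu]^+[-z]^+\big)\ge\alpha E|\lambda-\mu| .$$
Also $E[\lambda\zeta]=E[(\lambda-\mu)\zeta]\ge-E|\lambda-\mu|-E[|\zeta|-1]^+$. Since $\alpha\le1$, (5) follows.

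Choose an integer $q\ge2$ of order $\log k$ such that, with $G=12q\sqrt k$,
$$2^{-q}k(2G+k)\le1 .$$
Let $W=256q\max\{q,\sqrt k\}$, and give period $t$ the weight $\sum_jp_{j,t}\alpha_{j,t}$. Working backwards from $\tau$, cut off $q$ consecutive blocks of periods, each of weight between $W$ and $W+1$. If this is impossible, the total weight is at most $q(W+1)\le C\sqrt k\log^2k$ and we are done. Otherwise number these blocks $1,\dots,q$ in time order, and call the earlier periods block $0$. It remains to bound the weight of block $0$.

Let $Z_\ell$ and $A_\ell$ be the sums of $z_{J_t,t}$ and $\alpha_{J_t,t}$ over block $\ell$, and let $W_\ell=EA_\ell$. The variable $Z_\ell$ has mean zero. It is a difference of two inventories minus the sum of $\bar y_{J_t,t}$ over the block. Three applications of Proposition 4 give $\|Z_\ell\|_q\le G$. For $\ell\ge1$, the same proposition gives $\|A_\ell-W_\ell\|_q\le4q\sqrt{W_\ell}\le W_\ell/4$.

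Define $R_0=-Z_0$ and, for $\ell=1,\dots,q$,
$$\zeta_\ell=-\frac{2^\ell R_{\ell-1}}{W_\ell},\qquad R_\ell=R_{\ell-1}+2^{-\ell}(\zeta_\ell A_\ell-Z_\ell)=R_{\ell-1}\Big(1-\frac{A_\ell}{W_\ell}\Big)-2^{-\ell}Z_\ell .$$
The variable $R_{\ell-1}$ is determined before block $\ell$, so it is independent of $A_\ell$. By induction, $ER_\ell=0$ and $\|R_\ell\|_q\le2^{1-\ell}G$. Therefore $E\zeta_\ell=0$ and $\|\zeta_\ell\|_q\le4G/W\le1/2$. It follows that $E[|\zeta_\ell|-1]^+\le E|\zeta_\ell|^q\le2^{-q}$.

Expand $E[\Lambda R_q]$ by (1). Use (4) on block $0$ and (5) on the other blocks. Since $0\le\Lambda\le1$,
$$2^{1-q}G\ \ge\ E[\Lambda R_q]\ \ge\ \frac1k\sum_{t\in\text{block }0}\sum_jp_{j,t}Ez_{j,t}^2-k2^{-q}.$$
By the choice of $q$, the double sum is at most $1$. By the Cauchy–Schwarz inequality, block $0$ has weight at most $\sqrt k$. *Q.E.D.*

### 5.3 Iterating over the resources

We restore the index $i$. Let $\tilde E$ denote expectation when the views of the resources are drawn independently from their marginal distributions. For local $\Lambda$, let $\Gamma_{i,j,t}(\Lambda)$ have the distribution of $\sum_{i'\in j\setminus i}\lambda_{i',j,t}$ under $\tilde E$. The distance $\mathrm{dist}$ between two distributions is the least expected absolute difference over their couplings.

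**Proposition 6** *In polynomial time one can find displacement costs $\Gamma_{i,j,t}$ with the following property. If $\Lambda$ is obtained from them by (3), and $\epsilon_{i,j,t}=\mathrm{dist}(\Gamma_{i,j,t},\Gamma_{i,j,t}(\Lambda))$, then*
$$\sum_{i,t}\sum_{j\ni i}p_{j,t}\,\epsilon_{i,j,t}\le m/k.\tag{6}$$
*The prices along any sample path can be evaluated to any inverse-polynomial accuracy in polynomial time.*

*Proof.* Let $N=400L^2k^5$. Start from $\Lambda=0$ and make $N$ sweeps through the resources. At resource $i$, compute each current $\Gamma_{i,j,t}(\Lambda)$ to within $1/N$. Then replace $\Lambda_i$ by the solution of (3) for these costs.

Consider the potential
$$F(\Lambda)=\sum_iE[r_i\Lambda_i+\Lambda_i^2/2]+\sum_{t,j}p_{j,t}\,\tilde E\psi\Big(f_j-\sum_{i\in j}\lambda_{i,j,t}\Big).$$
It is nonnegative, and $F(0)\le mk$. As a function of $\Lambda_i$ it equals a constant plus $g$, with the exact displacement costs. Using the approximate costs changes $g$ by at most $k/N$. By Proposition 3(c), an update from $\Lambda_i'$ to $\Lambda_i$ lowers $F$ by at least $\frac12\|\Lambda_i-\Lambda_i'\|_2^2-2k/N$. Hence some sweep has
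$$\sum_i\|\Lambda_i-\Lambda_i'\|_2^2\le6mk/N .$$

The number of requests for $i$ has second moment at most $4k^2$. Applying (1) to $|\Lambda_i-\Lambda_i'|$ gives
$$\sum_t\sum_{j\ni i}p_{j,t}E|\lambda_{i,j,t}-\lambda'_{i,j,t}|\le2k\|\Lambda_i-\Lambda_i'\|_2 .$$
At the end of that sweep, $\epsilon_{i,j,t}\le1/N+\sum_{i'\in j\setminus i}E|\lambda_{i',j,t}-\lambda'_{i',j,t}|$. So the left side of (6) is at most
$$mk/N+2kLm\sqrt{6k/N}\le m/(4k).$$
After every sweep we can evaluate the left side of (6) to within $mk/N$. We keep the sweep with the smallest value.

It remains to control numerical error. The function $\lambda-b_{t+1}(x-Y(\lambda))$ increases in $\lambda$ with slope at least one. A uniform error in $b_{t+1}$ therefore causes no larger error in $\beta$. Running (3) on a grid of mesh $\rho$ in $[-1,\tau]$ gives $b$ and $\beta$ to within $O(\tau\rho)$, and $y$ to within $O(k\tau\rho)$. Since $x-y(x)$ is 1-Lipschitz, the grid inventory stays within $O(k\tau^2\rho)$ of $X_t$ on every path. Its distribution is found by forward recursion, and the displacement costs by convolution on the grid. An inverse-polynomial $\rho$ suffices. *Q.E.D.*

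## 6 From the bound to a control

### 6.1 Nearly independent resources

Section 5.3 treats the resources as independent, although they share requests. We measure the error with entropy $H$, mutual information $I$ and relative entropy $KL$. The first step is a variant of Shearer's inequality.

**Proposition 7** *Fix $i$ and $t$, and let $Z$ be any function of the sample path. For $j\ni i$, let $\mathcal V_j$ be the collection of views of the resources in $j\setminus i$. Then*
$$\sum_{j\ni i}p_{j,t}\,I(Z;\mathcal V_j)\le5L\,\delta_{i,t}\,H(Z).$$

*Proof.* Let $T_j$ be the set of products that use a resource of $j\setminus i$. Let $\pi_j$ fix the elements of $T_j$ and send every other request to $0$. Then $\mathcal V_j$ is a function of $(\pi_j(J_s))_s$. For a given product $j'$, the products $j\ni i$ with $j'\in T_j$ have total probability at most $L\delta_{i,t}$ in period $t$.

Put $\kappa(x,y)=x\log(x/y)-x+y$, so that $KL(Q\|P)=\sum_{j'\ge0}\kappa(Q_{j'},P_{j'})$. For $x,y\in[0,1]$ we have $(x-y)^2/2\le\kappa(x,y)\le(x-y)^2/y$. If $P$ is the distribution of some $J_s$, then $P(T_j)\le1/2$. Hence, using the log-sum inequality in the last step,
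$$\kappa(1-Q(T_j),1-P(T_j))\le4\kappa(Q(T_j),P(T_j))\le4\sum_{j'\in T_j}\kappa(Q_{j'},P_{j'}).$$
So $KL(\pi_jQ\|\pi_jP)\le5\sum_{j'\in T_j}\kappa(Q_{j'},P_{j'})$, and
$$\sum_{j\ni i}p_{j,t}KL(\pi_jQ\|\pi_jP)\le5L\delta_{i,t}KL(Q\|P).\tag{7}$$

Let $P_s$ be the distribution of $J_s$, and $Q_s$ its conditional distribution given $Z,J_1,\dots,J_{s-1}$. The chain rule and the independence of the periods give
$$I(Z;\mathcal V_j)\le\sum_sE\,KL(\pi_jQ_s\|\pi_jP_s),\qquad\sum_sE\,KL(Q_s\|P_s)=H(Z).$$
Apply (7) for each $s$. *Q.E.D.*

**Proposition 8** *Let $\xi_{i,t}$ be a function of the view of $i$ before period $t$, with entropy at most $H_0$. For $i\in j$, let $w_{i,j,t}\in[-1,1]$ be a function of $(\xi_{i',t})_{i'\in j}$ with $\tilde E[w_{i,j,t}\mid\xi_{i,t}]=0$. Put*
$$V_w=\sum_{i,t}\sum_{j\ni i}p_{j,t}\tilde Ew_{i,j,t}^2,\qquad K=5L^2m\Delta(H_0+1).$$
*Then*
$$\sum_iE\Big|\sum_{t:\,i\in J_t}w_{i,J_t,t}\Big|\le\sqrt{m(2V_w+K)}+2\sqrt{KV_w}+2K .$$

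*Proof.* Split the sum for resource $i$ into a martingale $M_i$ and the drifts $\sum_{j\ni i}p_{j,t}w_{i,j,t}$. Let $\sigma_{i,t}\in\{\pm1\}$ be the sign of the drift in period $t$. Put $Z_{i,t}=(\xi_{i,t},\sigma_{i,t})$, which has entropy at most $H_0+1$.

Let $K_{i,j,t}$ be the relative entropy of the joint distribution of $Z_{i,t}$ and the $\xi_{i',t}$, $i'\in j\setminus i$, with respect to the product of their marginals. By the chain rule,
$$K_{i,j,t}\le\sum_{i'\in j}I\big(Z_{i',t};(\xi_{i'',t})_{i''\in j\setminus i'}\big).$$
Proposition 7 now gives $\sum_{i,t}\sum_{j\ni i}p_{j,t}K_{i,j,t}\le K$.

We use the variational inequality $E_Qh\le KL(Q\|P)+\log E_Pe^h$, with $Q$ the joint distribution and $P$ the product. Under $P$, the variable $\sigma_{i,t}w_{i,j,t}$ has mean zero. Taking $h=\theta\sigma_{i,t}w_{i,j,t}$ with $0<\theta\le1$, and then $h=w_{i,j,t}^2$, gives
$$E[\sigma_{i,t}w_{i,j,t}]\le K_{i,j,t}/\theta+\theta\tilde Ew_{i,j,t}^2,\qquad Ew_{i,j,t}^2\le K_{i,j,t}+2\tilde Ew_{i,j,t}^2 .$$
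By the first inequality, the expected absolute drifts sum to at most $K/\theta+\theta V_w$. The best $\theta$ makes this at most $2\sqrt{KV_w}+2K$. By the second, $\sum_iEM_i^2\le K+2V_w$. The Cauchy–Schwarz inequality completes the proof. *Q.E.D.*

### 6.2 Rounding

Independent rounding could add an error of order $\sqrt k$. We use instead Theorem 1 of Aden-Ali [2], an efficient version of a result of Kulkarni, Reis and Rothvoss [11]:

*There is a randomized linear-time online algorithm that assigns signs $\varepsilon_t$ to any fixed sequence of vectors $v_t$ of Euclidean norm at most one, so that each prefix sum $\sum_{s\le t}\varepsilon_sv_s$ is a sum of three, possibly dependent, standard Gaussian vectors.*

In particular, each coordinate of a prefix sum has expected absolute value at most $3$. We combine this with the bit-by-bit rounding of [13].

**Proposition 9** *Let $u$ be a rule that depends only on demand and can be evaluated to inverse-polynomial accuracy in polynomial time. There is a randomized polynomial-time policy with revenue at least*
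$$\mathrm{Rev}(u)-\sum_iE[S_i(u)-r_i]^+-Cm\sqrt L .$$

*Proof.* Replace $u_t$ by a multiple of $2^{-\ell_0}$ in $[0,1]$ within $1/k$ of it, where $\ell_0=O(\log k)$. This changes the revenue by at most $m$, and each usage by at most $1$ in expectation.

Each level $\ell=\ell_0,\dots,1$ has its own copy of the signing algorithm and its own fair sign, drawn at the start. A request passes through the levels in this order. If its current value is an odd multiple of $2^{-\ell}$, give its incidence vector, divided by $\sqrt L$, to copy $\ell$. Then add to the value $2^{-\ell}$ times the returned sign times the fair sign. The final value is $0$ or $1$, and the fair signs make the rounding unbiased.

The input to a copy does not depend on that copy's randomness, so the cited theorem applies conditionally on the input. The expected absolute change in each usage is at most $\sum_\ell2^{-\ell}\cdot3\sqrt L\le3\sqrt L$.

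Accept a request if its final value is $1$ and capacity allows. Charge each blocked request to a full resource. The number charged to $i$ is at most the excess of its rounded usage over $r_i$, and each costs at most $1$. *Q.E.D.*

### 6.3 The error of the bound and of the control

**Theorem 1** *Consider a $(k,\Delta,L)$-instance with $1\le\Delta\le\sqrt k$, and let $\Lambda$ be the local multipliers of Proposition 6. There is a randomized polynomial-time policy $\pi$ such that*
$$\mathrm{Rev}(\pi)\le V^*\le LM\le B(\Lambda)\le\mathrm{Rev}(\pi)+C\,m\,L^2k^{1/4}\Delta^{1/2}\log^{3/2}(kL).$$
*Simulation estimates $B(\Lambda)$ to within $1$, with high probability, in polynomial time.*

*Proof.* Only the last inequality and the estimate need proof. Let $X_{i,t}$ be the virtual inventories. Define a rule by $u_t=u_{J_t,t}$, where
$$u_{j,t}=\phi\Big(f_j-\sum_{i\in j}\beta_{i,j,t}(X_{i,t})\Big).$$
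Let $\pi$ be its rounding from Proposition 9. The difference between the rule's usage and the virtual usage is
$$U_i=S_i(u)-(r_i-X_{i,\tau+1})=\sum_{t:\,i\in J_t}\big(u_{J_t,t}-y_{i,J_t,t}(X_{i,t})\big).$$
By Proposition 3(b), $\Lambda_i(r_i-S_i(u))\le|U_i|$ and $[S_i(u)-r_i]^+\le|U_i|+1$. The last sum in (2) is at most $m$, since each request contributes at most $1/k$. Hence
$$B(\Lambda)-\mathrm{Rev}(\pi)\le2\sum_iE|U_i|+Cm\sqrt L.\tag{8}$$

Put $\bar u_{i,j,t}=\tilde E[u_{j,t}\mid X_{i,t}]$. Since $\phi$ is $k$-Lipschitz,
$$|\bar u_{i,j,t}-y_{i,j,t}(X_{i,t})|\le k\,\epsilon_{i,j,t}.\tag{9}$$
By (6), these errors sum to at most $m$ when weighted by $p_{j,t}$.

Under $\tilde E$, let $u^{(i')}_{j,t}$ be $u_{j,t}$ with $X_{i',t}$ replaced by an independent copy. The function $u_{j,t}$ is nondecreasing in each inventory. So once the two copies are fixed, $u_{j,t}-u_{j,t}^{(i')}$ has one sign, and we may average over the other inventories inside the absolute value. This gives
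$$\tilde E|u_{j,t}-u^{(i')}_{j,t}|\le2E|\bar u_{i',j,t}-\bar y_{i',j,t}| .$$
By the Efron–Stein inequality, and because $0\le u_{j,t}\le1$,
$$\tilde E(u_{j,t}-\bar u_{i,j,t})^2\le\sum_{i'\in j\setminus i}E|\bar u_{i',j,t}-\bar y_{i',j,t}| .$$
Now (9) and Proposition 5 give
$$\sum_{i,t}\sum_{j\ni i}p_{j,t}\tilde E(u_{j,t}-\bar u_{i,j,t})^2\le CLm\sqrt k\log^2k.\tag{10}$$

Let $\xi_{i,t}$ be $X_{i,t}$ rounded up to a multiple of $1/(Lk^2)$. Then $Lk^2(r_i-\xi_{i,t})$ is a nonnegative integer with mean at most $Lk^3$. Its entropy is therefore at most $H_0=1+\log(1+Lk^3)$.

Let $\hat u_{j,t}$ be $u_{j,t}$ evaluated at the rounded inventories, and put $w_{i,j,t}=\hat u_{j,t}-\tilde E[\hat u_{j,t}\mid\xi_{i,t}]$. By Proposition 3(a), $w_{i,j,t}$ is within $2/k$ of $u_{j,t}-\bar u_{i,j,t}$. By (10), Proposition 8 applies with
$$V_w\le CLm\sqrt k\log^2k,\qquad K\le CL^2m\Delta\log(kL).$$
Together with (9), it gives
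$$\sum_iE|U_i|\le3m+\sqrt{m(2V_w+K)}+2\sqrt{KV_w}+2K .$$
Since $1\le\Delta\le\sqrt k$, each term is at most $CmL^2k^{1/4}\Delta^{1/2}\log^{3/2}(kL)$. Substitute this in (8).

Finally, $B(\Lambda)$ is the mean of $\sum_ir_i\Lambda_i+\sum_t[z_t]^+$. This quantity lies in $[0,(m+1)\tau]$ and can be evaluated on each path, so polynomially many sample paths suffice. *Q.E.D.*

## 7 $LM$ vs. other bounds

In this section $k$ is large and $\nu=\lfloor k/5\rfloor$. We call the resources legs. A leg has *local demand* if, in $2\nu$ periods of its own, a request for that leg alone arrives with probability $1/2$. The number $D_i$ of these requests is binomial with mean $\nu$.

### 7.1 The earlier bounds

We use a hub with $d$ inbound legs, $d$ outbound legs and all fares equal to $1$. Let $s=\lceil\sqrt\nu/10\rceil$. Local demand comes first. In each of the next $2ds$ periods, with probability $1/2$, there is a request for a uniformly random inbound–outbound pair. The number $N_i$ of connecting requests for leg $i$ has mean $s$, and the shared demand is $s/d$.

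A leg with local demand has capacity $\nu$. For such a leg put
$$M_i=\min\{[\nu-D_i]^+,N_i\},\qquad\mu=EM_i .$$
By the central limit theorem, $P(\nu-D_i\ge s)>0.4$ for large $k$. Also $E\min\{s,N_i\}\ge s-\sqrt s$. Hence $\mu\ge s/3$. Write $\mathrm{Loc}$ for the sum of $E\min\{\nu,D_i\}$ over the legs with local demand.

**Proposition 10** *For all large $k$ there is a $(k,1,2)$-instance on which each of $DLP$, $AR$, $LR$, $sAR$, $sLR$, $PHLP$ and $PHIP$ exceeds $V^*$ by at least $cm\sqrt k$.*

*Proof.* Take $d=s$ and give every leg local demand. If a connecting sale uses a leg with $D_i\ge\nu$, charge it to one such leg. Local and charged sales on leg $i$ total at most $\min\{\nu,D_i\}$. An uncharged sale needs $D_i<\nu$ on both legs, which has probability at most $1/4$. So $V^*\le\mathrm{Loc}+ds/4$.

Under any proration, let each leg accept every request while it has a seat. In a given connecting period, all legs have the same probability of having a seat. The prorated fares therefore recombine, and the legs together earn $\mathrm{Loc}+d\mu$. Thus $LR-V^*\ge ds/12$.

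Now add $2d$ isolated legs of capacity $2\nu$. Each first has $8\nu$ periods of its own, in which a request of fare $1/2$ arrives with probability $1/2$. It then has local demand $D$ at fare $1$. Hindsight earns $3\nu/2-o(1)$ on such a leg. A policy that keeps $x$ seats for the high fare earns at most $\nu+D/2-|x-D|/2$, where $x$ is independent of $D$. Its expected revenue is thus at most $3\nu/2-c\sqrt\nu$.

The values $V^*$, $LR$ and $PHIP$ are additive over the components. The remaining claims follow from Section 3. *Q.E.D.*

### 7.2 The best local multipliers

**Theorem 2** *There is an absolute constant $\Delta_0$ such that, for all large $k$ and all $\Delta_0\le\Delta\le\sqrt k$, some $(k,\Delta,2)$-instance has*
$$LM-V^*\ge c\,m\,k^{1/4}\Delta^{1/2}.$$

*Proof.* Take the hub with $d=\lceil s/\Delta\rceil$. Only the inbound legs have local demand. The outbound legs have capacity $\lfloor\mu\rfloor$.

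Every sale uses one inbound leg, and there are at most $d\mu$ connecting sales. With sums over the inbound legs,
$$V^*\le\mathrm{Loc}+E\min\Big\{d\mu,\sum_iM_i\Big\}=\mathrm{Loc}+d\mu-\tfrac12E\Big|\sum_iM_i-d\mu\Big| .$$
By Jensen's inequality, the last expectation is at least $E|Z|$, where $Z=\sum_i(E[M_i\mid D_i]-\mu)$. The terms of $Z$ are independent, centered and bounded by $s$. Each equals $-\mu$ with probability at least $1/2$. Hence $E|Z|\ge(EZ^2)^{3/2}/(EZ^4)^{1/2}\ge cs\sqrt d$, and
$$V^*\le\mathrm{Loc}+d\mu-cs\sqrt d.\tag{11}$$

Let $u$ accept a request whenever its inbound leg has a seat. Its revenue is $\mathrm{Loc}+d\mu$. For an outbound leg $i$, let $\bar S_i$ be the conditional mean of $S_i(u)$ given the view of $i$. By symmetry, $E\bar S_i=\mu$. Changing the request in one period changes $S_i(u)$ by at most $2$. So changing the view in one period changes $\bar S_i$ by at most $2$. The Efron–Stein inequality gives $\mathrm{Var}\,\bar S_i\le4s$, and thus $E[\bar S_i-r_i]^+\le1+2\sqrt s$.

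The contribution of period $t$ to $\bar S_i$ depends only on the view of $i$ up to $t$. Multiply the acceptances on leg $i$ by factors in $[0,1]$, depending on this view, so that the running sum of contributions stops at $r_i$. This costs $E[\bar S_i-r_i]^+$ in revenue. Do so for every outbound leg.

Under the new rule, the conditional mean usage of each leg given its view is at most its capacity. By (2), every local $\Lambda$ satisfies
$$B(\Lambda)\ge\mathrm{Loc}+d\mu-3d\sqrt s .$$
With (11), this gives $LM-V^*\ge d\sqrt s\,(c\sqrt{s/d}-3)$. Since $\Delta\le\sqrt k\le Cs$, we have $s/d\ge c\Delta$. The claim follows when $\Delta_0$ is large enough. *Q.E.D.*

The error comes from the total spare capacity of $d$ legs. It fluctuates by order $\sqrt{k/d}$ per leg, and no single leg observes it. The same fluctuation can drive a hard computation.

### 7.3 Any polynomial-time bound

A *path game* is played on a layered directed graph with one start node. Each layer of arcs is assigned one of several independent fair coins, and a coin may serve many layers. Each arc is labelled $0$ or $1$. A coin is revealed just before the first layer that uses it. The player may follow only an arc whose label equals the layer's coin, and wins by crossing the last layer.

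**Proposition 11** *It is PSPACE-hard to distinguish path games that can be won with certainty from those in which every strategy wins with probability at most $1/2$.*

*Proof.* This is a restatement of the interactive proof of Shamir [16], in Shen's version [17]. Start from a quantified CNF formula with at most three literals per clause and at most three occurrences per variable. The last condition is met by adding innermost existential copies of each variable, joined to it by a cycle of implications.

The verifier holds a claimed value in a finite field. In each round the prover sends a univariate polynomial of degree at most three. The verifier checks it against the claim, using at most one earlier random field element. It then draws a public random element and takes the polynomial's value there as the new claim. At the end it compares the claim with a product of clause polynomials, each evaluated at no more than three of the random elements. Completeness is perfect. A field of characteristic two and polynomial size gives soundness error at most $1/2$.

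If the verifier may reread its random bits, it need store only a constant number of field elements. The order of reading is fixed in advance. Take the contents of its memory at each step as nodes, and its steps as arcs. A message of the prover is a choice among arcs. A step that reads no bit uses a dummy coin, with each arc present under both labels. A failed check has no outgoing arc. The resulting game has polynomial size. *Q.E.D.*

**Theorem 3** *Fix rational $0<a<1/2$ and $\epsilon>0$. It is PSPACE-hard to approximate $V^*$ to within $m\,k^{1/4+a/2-\epsilon}$ on $(k,k^a,3)$-instances, with $k$ given in unary. Unless PSPACE = BPP, no randomized polynomial-time algorithm gives a bound or a policy with this error on all such instances.*

*Proof.* Take a path game. Let $N$ be at least its total number of nodes, arcs, layers and coins, and larger than a suitable constant. Let $k=N^A$, where the integer $A$ is large in terms of $a$ and $\epsilon$. In this proof put
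$$s=\lceil N\sqrt\nu\,\rceil,\qquad d=\lceil4Ns/k^a\rceil,\qquad w=\lfloor N^{-5}\sqrt{\nu/d}\rfloor,\qquad W=dw .$$
Then $ck^{1/4+a/2}/N^6\le w\le s$. We use fares up to $3$ and divide them by $3$ at the end.

*The instance.* Legs come in groups of $d$. Each coin has a *source* group, whose legs have capacity $\nu+s$ and local demand at fare $3$. It also has a *sink* group, whose legs have capacity $s$.

The other groups are *gates*, and their legs have capacity $w$. The start node $v$ has a gate $\mathrm{Out}(v)$. Each interior node $v$ has gates $\mathrm{In}(v)$ and $\mathrm{Out}(v)$. Each layer $\ell$ has a gate $\mathrm{Read}(\ell)$.

A *type* is a set of at most three groups, and its fare is its number of groups. The types are as follows.

- Each coin has a *base* type, which uses its source and its sink.
- Each coin has a *signal* type, which uses its source and the Read gate of its first layer.
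- Each arc $(v,v')$ of layer $\ell$ has a type that uses $\mathrm{Out}(v)$ and, if it exists, $\mathrm{In}(v')$. If the label is $0$, the type also uses $\mathrm{Read}(\ell)$. If the label is $1$, it also uses the Read gate of the next layer with the same coin, if there is one.
- Each interior node $v$ has an *idle* type, which uses $\mathrm{In}(v)$ and $\mathrm{Out}(v)$.

Each type has a window of $4ds$ periods. In each of them, with probability $1/2$, there is a request for one independently and uniformly chosen leg from each of its groups.

Time follows the layers. If a layer's coin is new, its local demand comes first, followed by its base and signal windows. Next come the windows of the layer's arcs, and then the idle windows of the nodes at the end of the layer.

A window contributes at most $2s$ to a leg's demand and at most $2s/d$ to its shared demand. There are at most $2N$ types. So this is a $(k,k^a,3)$-instance of polynomial size, with $m\le4Nd$.

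*The coins.* For a coin $\gamma$, let $D_\gamma$ be the total local demand of its source. Put $R_i=\nu+s-D_i$, and let $R_\gamma$ be the sum of $R_i$ over the source. The distribution of $R_\gamma$ is symmetric about $ds$. Set $\omega_\gamma=1$ if $R_\gamma>ds$ and $\omega_\gamma=0$ if $R_\gamma<ds$, and break a tie fairly. The $\omega_\gamma$ are independent fair bits.

Call $\gamma$ *unclear* if $ds\le R_\gamma<ds+W$. This has probability at most $W/\sqrt{\nu d}\le N^{-5}$. Define the benchmark
$$M=W\cdot(\text{number of gates})+\sum_\gamma E\big[3D_\gamma+2\min\{R_\gamma,ds\}+\omega_\gamma W\big],$$
which can be computed in polynomial time.

*A game that can be won with certainty.* By Hoeffding's inequality, all $R_i$ lie in $[0,2s]$ except with probability $2me^{-N^2}$. The exception costs at most $1$ in expectation, so assume that it does not occur. Use the following acceptance probabilities, subject to capacity.

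- Accept all local requests.
- Accept a base request on source leg $i$ with probability $R_i\min\{R_\gamma,ds\}/(2sR_\gamma)$, read as $0$ if $R_\gamma=0$.
- While no coin has been unclear and if $\omega_\gamma=1$, accept a signal request on source leg $i$ with probability $R_iW/(2sR_\gamma)$.
- While no coin has been unclear, play the winning strategy on the bits $\omega_\gamma$. Accept with probability $w/(2s)$ the requests for arcs on its path and the idle requests for nodes off its path.

Reject everything else.

Condition on the local demands and the bits, and ignore blocking for now. The expected usage of each leg is at most its capacity. If no coin is unclear, each gate leg has expected usage exactly $w$, and the revenue matches the terms of $M$. Unclear coins cost at most $3NW\cdot N^{-4}$ in expectation.

The non-local usage of a leg is a sum of independent indicators with mean at most $2s$. Its expected overflow is at most $\sqrt{2s}$, so blocking costs at most $3m\sqrt{2s}$. For large $A$ this is at most $W/N^3$, because $a>0$. Hence
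$$V^*\ge M-5W/N^3.\tag{12}$$

*A game that is won with probability at most $1/2$.* Consider any policy. For a coin $\gamma$, let $x^b_\gamma$ and $x^s_\gamma$ be its base and signal sales, and $x^0_\gamma$ its number of rejected local requests. The capacities imply
$$x^b_\gamma+x^s_\gamma\le R_\gamma+x^0_\gamma,\qquad x^b_\gamma\le ds,\qquad x^s_\gamma\le W .$$
Use the first inequality when $\omega_\gamma=0$ and the other two when $\omega_\gamma=1$. In both cases,
$$3(D_\gamma-x^0_\gamma)+2x^b_\gamma+x^s_\gamma\le3D_\gamma+2\min\{R_\gamma,ds\}+\omega_\gamma W-|x^s_\gamma-\omega_\gamma W| .$$
Total revenue is the sum of the left sides plus the number of gate seats sold. So the policy earns at most $M-E\mathcal E$, where
$$\mathcal E=(\text{unsold gate seats})+\sum_\gamma|x^s_\gamma-\omega_\gamma W| .$$

Regard the total sales $x_e$ of each arc type $e$ as a flow, with inflow $W$ at the start node. At each non-final node $v$, the difference $|\mathrm{in}_v-\mathrm{out}_v|$ is at most the number of unsold seats in its gates. Hence the flow through each layer is within $\mathcal E$ of $W$.

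The gate $\mathrm{Read}(\ell)$ carries the label-$0$ flow of layer $\ell$. It also carries the label-$1$ flow of the previous layer with the same coin, or the signal sales if there is no such layer. These two amounts sum to within $\mathcal E$ of $W$. Thus the deviation of the label-$1$ flow from $\omega_\gamma W$ grows by at most $2\mathcal E$ with each use of the coin. In every layer, the flow on arcs whose label differs from the coin is therefore at most $3N\mathcal E$.

Let a player simulate the demand, conditionally on the coins revealed so far, and run the policy on it. At node $v$ the player takes arc $e$ with probability $x_e/\max\{\mathrm{in}_v,\mathrm{out}_v\}$, and otherwise resigns. This is a legal strategy, because a layer's sales are fixed before any later coin is revealed.

Given the sales, induction shows that the player takes $e$ with probability at most $x_e/W$. The player resigns at $v$ with probability at most $[\mathrm{in}_v-\mathrm{out}_v]^+/W$. So the probability of losing is at most $(1+3N^2)E\mathcal E/W$. That probability is at least $1/2$, and hence
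$$V^*\le M-W/(8N^2).\tag{13}$$

The right sides of (12) and (13) differ by at least $W/(16N^2)\ge cmk^{1/4+a/2}/N^9$. For large $A$ this exceeds $12mk^{1/4+a/2-\epsilon}$. After the fares are divided by $3$, an approximation with the stated error still distinguishes the two cases. So does a polynomial-time policy with that loss, since its revenue can be estimated by simulation. *Q.E.D.*

## 8 Some further comments

The bound $LM$ is never weaker than $sAR$. On instances with bounded $L$ and $\Delta=1$, its error per resource is $k^{1/4}$ up to a logarithmic factor, while the error of $sAR$ can be of order $\sqrt k$. The multipliers that give this bound also give a control of the same accuracy. For fixed $L\ge3$ and $\Delta=k^a$ with $0<a<1/2$, Theorems 1 and 3 show that the best polynomial-time error exponent is $1/4+a/2$, unless PSPACE = BPP.

These are worst-case results. The polynomial running time has high degree, and we have not tested the method numerically. Several questions remain open.

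- When $\Delta$ is much smaller than one, multipliers that also observe the states of connecting resources may reduce the error below $k^{1/4}$.
- Theorem 3 uses three resources per product. We do not know whether two suffice.
- Our $\Delta$ takes the maximum over partners in each period. It would be useful to assume only a bound on the total demand shared by each pair.
- The policy uses virtual inventories and correlated rounding. We do not know whether bid prices evaluated at the actual remaining capacities attain the same rate.
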